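\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dv}{\operatorname{div}}


\begin{document}

\title{A short proof of the Murea--Tiba derivative formula
in shape optimization with Neumann boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Murea and Tiba approximate planar shape optimization problems with
Neumann conditions by penalized control problems, in which the unknown
boundary is traced by a periodic Hamiltonian system. Their main
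differentiability result gives the derivatives of the period and of the
penalized cost under functional variations. We give a short proof of it,
including all the auxiliary statements. One application of the implicit
function theorem shows that the orbits are periodic, that they are finite
in number and that the period is a $\mathcal{C}^1$ function of the
perturbation. Neither Poincar\'e--Bendixson theory nor a preliminary
continuity argument is needed. The derivative of the cost then follows
from one chain rule. We also improve their error estimate from
$\epsilon^{1/4}$ to $\epsilon^{1/2}$.

\vspace{3mm}
\textbf{Key Words:} shape optimization, Neumann problem, planar
Hamiltonian systems, return time, functional variations, penalization

\vspace{2mm}
\textbf{MSC 2020:} 49Q10; 49J50; 34C25
\end{abstract}

\section{Introduction}

Sensitivity analysis with respect to a domain is a classical part of
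optimal design, presented for instance by Pironneau \cite{Pironneau},
Sokolowski and Zolesio \cite{SZ}, Henrot and Pierre \cite{HP}. There the
domain is usually moved by a vector field. Another possibility is to write
it as $\{g<0\}$ and to replace $g$ by $g+\lambda r$. These are the
functional variations of Neittaanm\"aki, Pennanen and Tiba \cite{NPT}.

In the plane, the Hamiltonian flow of $g$ runs along the curve $\{g=0\}$.
A boundary cost therefore takes the form
\begin{equation}\label{model}
\int_0^{T_\lambda}\Phi_\lambda(\bz_\lambda(t))\,dt ,
\end{equation}
where $\bz_\lambda$ is a trajectory associated with $g+\lambda r$ and
$T_\lambda$ is its least period. Murea and Tiba \cite{MT} use this
representation to penalize a Neumann condition. Their central result is
the formula for the derivative of the penalized cost,
\cite[Prop.~4.3]{MT}, together with the derivative of $T_\lambda$ that
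enters it, \cite[Prop.~4.2]{MT}.

The known proof is spread over three papers. Periodicity is obtained in
\cite{Tiba2018} from the Poincar\'e--Bendixson theorem, by excluding limit
cycles. The convergence $T_\lambda\to T_0$ is obtained in
\cite[Prop.~2.4]{MT2019} by a second argument of Poincar\'e--Bendixson
type. With these two facts available, \cite{MT} differentiates the period
by comparing inverse functions, then splits the difference quotient of the
cost into pieces and finds their limits one by one. The later works
\cite{Tiba2023}, \cite{MT2023} rest on the same chain of results. The
period formula is also surveyed in \cite{HMT}.

We proceed in the opposite order. We first construct a $\mathcal{C}^1$
function $\tau(\bx,\lambda)$ that gives the time at which $\bz_\lambda$
passes through a point $\bx$ of its level set. Periodicity follows by the
pigeonhole principle, and the perturbed period is simply
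$T_\lambda=\tau(\bx_0,\lambda)$, where $\bx_0$ is the initial point. Thus
the period is differentiable by construction. Next, the speed of the
trajectory equals $|\nabla g|$, so the whole integrand is one explicit
function of $(\bx,y,\nabla y,\nabla g)$, where $y$ is the state. It has to
be differentiated only once.

The tools are classical. The function $\tau$ is the time needed to reach a
local section, as in the construction of the Poincar\'e map
\cite[Ch.~10]{HSD}. That orbits are open in a regular level set is familiar
from the proof of Liouville's theorem in \cite[\S 49]{Arnold}. The local
inversion of one coordinate of $\bz_\lambda$ appears in \cite{MT} too,
where it is applied to a period already known to exist and to converge. Our
observation is that this inversion, combined with conservation of the
Hamiltonian, makes that prior knowledge unnecessary.

The formula is obtained under the regularity hypotheses of \cite{MT},
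slightly weakened for $\partial D$ and for the directions. Two points of
the printed statement have to be corrected: a factor $1/\epsilon$ is
missing in one term, and the integrability needed to differentiate the
distributed cost is left implicit. We show by examples that both
corrections are necessary. The existence corollary and the numerical part
of \cite{MT} are not considered.

Section 2 states the problem, constructs $\tau$ and proves periodicity.
Section 3 defines the penalized problem and proves its approximation
properties, which are not used afterwards. Section 4 contains the main
theorem. Section 5 derives a shorter form of the derivative and gives the
two examples.

\section{Problem formulation and preliminaries}

Let $D\subset\mathbb{R}^2$ be a bounded $\mathcal{C}^{1,1}$ domain,
$E\subset\subset D$ a subdomain and $f\in L^p(D)$, $2<p<\infty$. Let
$\mathcal{F}\subset\mathcal{C}^2(\overline{D})$ be a family of functions
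$g$ such that
\begin{equation}\label{adm}
g>0\ \hbox{ on }\partial D,\qquad
\nabla g\neq0\ \hbox{ on }G=\{g=0\},\qquad
g\leq 0\ \hbox{ in }E .
\end{equation}
We denote by $\Omega_g$ the component of $\{g<0\}$ that contains $E$.
Selecting the component by a prescribed boundary point, as is also done in
\cite{MT}, changes nothing below. Near each of its points, $G$ is a
$\mathcal{C}^2$ arc with $g<0$ on exactly one side. Hence $\Omega_g$ is a
$\mathcal{C}^2$ domain, its boundary is a union of components of $G$, and
its outer normal is $\bn=\nabla g/|\nabla g|$.

Given Carath\'eodory functions $J$ and $j$, put
$$
\mathcal{I}(g,y)=\int_E J(\bx,y(\bx))\,d\bx
+\int_{\partial\Omega_g}j(\bx,y(\bx))\,d\sigma .
$$
The shape optimization problem $(\mathcal{P})$ is to minimize
$\mathcal{I}(g,y_g)$ over $g\in\mathcal{F}$, where
\begin{equation}\label{neumann}
-\Delta y_g+y_g=f\ \hbox{ in }\Omega_g,\qquad
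\nabla y_g\cdot\bn=0\ \hbox{ on }\partial\Omega_g .
\end{equation}

Besides calculus, the proof of the main theorem uses two textbook facts.

\begin{itemize}
\item[(A)] If $V(\bx,\lambda)$ is of class $\mathcal{C}^1$, the problem
$\bz'=V(\bz,\lambda)$, $\bz(0)=\bx_0$ has a unique maximal solution, which
is global if it stays in a compact subset of the domain of $V$. It is
$\mathcal{C}^1$ in $(t,\lambda)$, and its derivative in $\lambda$ solves
the linearized problem \cite[Ch.~II, V]{Hartman}.

\item[(B)] The operator $-\Delta+1$ is an isomorphism from
$W^{2,p}(D)\cap W_0^{1,p}(D)$ onto $L^p(D)$, and $W^{2,p}(D)$ embeds
continuously in $\mathcal{C}^1(\overline{D})$. For a right-hand side in
$W^{1,p}(D)$, the solution lies in
$W^{3,p}_{loc}(D)\subset\mathcal{C}^2(D)$
\cite[Thms.~7.26, 9.15, 9.19]{GT}.
\end{itemize}

Fix $g\in\mathcal{F}$, $\bx_0\in G$ and $r\in\mathcal{C}^2(\overline{D})$
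with $r(\bx_0)=0$. Write $g_\lambda=g+\lambda r$ and
$R(\xi_1,\xi_2)=(-\xi_2,\xi_1)$, and consider the Hamiltonian system
\begin{equation}\label{ham}
\bz_\lambda'=R\nabla g_\lambda(\bz_\lambda),\qquad \bz_\lambda(0)=\bx_0 .
\end{equation}
Throughout, $|\lambda|$ is small, and we omit the index $\lambda=0$. Since
$\xi\cdot R\xi=0$, the solution stays in $\{g_\lambda=0\}$. This set is
compact in $D$ because $g_\lambda>0$ on $\partial D$. By (A),
$\bz_\lambda(t)$ is defined for all $t\in\mathbb{R}$ and is
$\mathcal{C}^1$ in $(t,\lambda)$.

\begin{lemma}\label{clock}
For every $t_0\in\mathbb{R}$ there is a $\mathcal{C}^1$ function $\tau$ on
a neighborhood $U$ of $(\bz(t_0),0)$, with $\tau(\bz(t_0),0)=t_0$, such
that
$$
\bz_\lambda(\tau(\bx,\lambda))=\bx
\qquad\hbox{whenever }(\bx,\lambda)\in U\hbox{ and }g_\lambda(\bx)=0 .
$$
\end{lemma}

\noindent
\textbf{Proof.}
Suppose that $\partial_1g(\bz(t_0))\neq0$; otherwise exchange the roles of
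the two coordinates. By (\ref{ham}) this number is $z_2'(t_0)$. So the
implicit function theorem gives a $\mathcal{C}^1$ solution
$\tau(\bx,\lambda)$ of the scalar equation $z_{\lambda,2}(\tau)=x_2$, with
$\tau(\bz(t_0),0)=t_0$. If $U$ is small, $\bx$ and $\bz_\lambda(\tau)$ lie
in a disc around $\bz(t_0)$ in which $\partial_1g_\lambda\neq0$. They are
on the same horizontal line, and $g_\lambda$ vanishes at both. By Rolle's
theorem they coincide.\quad$\Box$

\begin{proposition}\label{periodic}
The solution $\bz$ is periodic, with a least period $T>0$. The set $G$ is
the union of finitely many periodic orbits, which are its components.
\end{proposition}

\noindent
\textbf{Proof.}
Apply Lemma \ref{clock} with $r=0$, $t_0=0$ and any point of $G$ as initial
point. That point has a neighborhood in $G$ contained in the arc of its
trajectory with $|t|<1/2$. Finitely many such arcs cover the compact set
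$G$, so there are finitely many orbits. Moreover, there are integers
$k\neq l$ such that $\bz(k)$ and $\bz(l)$ lie on the same arc. By
uniqueness, $\bz(l)=\bz(k+s)$ with $|s|<1$, and $l-k-s\neq0$ is a period.
There is a least one since $\bz'\neq0$. Finally, the orbits are disjoint,
compact, connected and finite in number, so they are the components of
$G$.\quad$\Box$

\section{Approximation}

Let $\epsilon>0$. In the penalized problem of \cite{MT}, the controls are
$g\in\mathcal{F}$ and a measurable $u$ with $g_+^2u\in L^p(D)$. The state
solves
\begin{equation}\label{state}
-\Delta y+y=f+g_+^2u\ \hbox{ in }D,\qquad y=0\ \hbox{ on }\partial D .
\end{equation}
With the notation $a=\nabla y\cdot\bn$, the cost to be minimized is
\begin{equation}\label{cost}
\mathcal{J}(g,u)=\int_E J(\bx,y(\bx))\,d\bx
+\int_0^T\Big[j(\bz,y(\bz))+\frac{a(\bz)^2}{\epsilon}\Big]|\bz'|\,dt .
\end{equation}
Here an initial point $\bx_0$ is fixed on each component of
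$\partial\Omega_g$, and the last integral is summed over these points. By
Proposition \ref{periodic},
$\mathcal{J}(g,u)=\mathcal{I}(g,y)
+\epsilon^{-1}\|a\|^2_{L^2(\partial\Omega_g)}$.

The next two statements correspond to \cite[Props.~3.1, 3.2]{MT}. The first
uses the same control as \cite{MT}. The second uses the same two
integrations by parts, combined more directly.

\begin{proposition}\label{approx}
Assume that $\mathcal{I}\geq-K$ for some constant $K$ and that
$\mu=\inf(\mathcal{P})<\infty$. Let $(g_k,u_k)$ be a minimizing sequence
for $\mathcal{J}$, with states $y_k$. Then $-\Delta y_k+y_k=f$ in
$\Omega_{g_k}$, $\limsup_k\mathcal{I}(g_k,y_k)\leq\mu$ and, for large $k$,
$$
\|\nabla y_k\cdot\bn\|^2_{L^2(\partial\Omega_{g_k})}\leq(\mu+K+1)\,\epsilon .
$$
\end{proposition}

\noindent
\textbf{Proof.}
For $g\in\mathcal{F}$, the set $\{g<0\}$ consists of finitely many
$\mathcal{C}^2$ domains with disjoint closures. In each of them the Neumann
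problem (\ref{neumann}) has a $W^{2,p}$ solution
\cite[Sect.~2.4]{Grisvard}. Extend these solutions to one compactly
supported $y\in W^{2,p}(D)$ \cite[Thm.~7.25]{GT}. Put
$u=(-\Delta y+y-f)/g^2$ where $g>0$, and $u=0$ elsewhere. Then
(\ref{state}) holds and $\mathcal{J}(g,u)=\mathcal{I}(g,y_g)$. Thus
$\inf\mathcal{J}\leq\mu$, which gives both inequalities. The equation holds
because $(g_k)_+=0$ in $\Omega_{g_k}$.\quad$\Box$

\begin{proposition}\label{error}
If $|\nabla g|\geq m>0$ on $G$ and $|\nabla g|+|\Delta g|\leq M$ in $D$,
then the solution of (\ref{state}) satisfies
$$
\|y-y_g\|_{H^1(\Omega_g)}\leq (M/m)^{1/2}\|a\|_{L^2(\partial\Omega_g)} .
$$
If $m$ and $M$ are uniform in $\mathcal{F}$, the error along the sequence
of Proposition \ref{approx} is therefore at most $C\epsilon^{1/2}$ for
large $k$, with $C$ independent of $k$ and $\epsilon$.
\end{proposition}

\noindent
\textbf{Proof.}
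For $e=y-y_g$, the divergence theorem gives
\begin{equation}\label{trace}
m\|e\|^2_{L^2(\partial\Omega_g)}
\leq\int_{\Omega_g}\dv(e^2\nabla g)\,d\bx
\leq M\|e\|^2_{H^1(\Omega_g)} .
\end{equation}
Since $-\Delta e+e=0$ in $\Omega_g$, we also have
$\|e\|^2_{H^1(\Omega_g)}=\int_{\partial\Omega_g}a\,e\,d\sigma$. Apply the
Cauchy--Schwarz inequality and (\ref{trace}).\quad$\Box$

\begin{remark}
In \cite{MT} the lower bound on $\mathcal{I}$ is inferred from lower bounds
on $J$ and $j$. This is valid if $j\geq0$ or if the perimeters are bounded.
The latter holds when $m$ and $M$ are uniform, by (\ref{trace}) with $e=1$.
\end{remark}

\section{Directional derivative}

Let $u,v\in L^p(D)$ and consider the controls $(g+\lambda r,u+\lambda v)$,
with states $y_\lambda$. As in \cite{MT}, the initial points in
(\ref{cost}) are kept fixed and $r\in\mathcal{C}^2(\overline{D})$ vanishes
at them. The orbits can then be treated separately, so we write the
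formulas for one of them. The symbol $H$ denotes the Hessian matrix.

\begin{proposition}\label{variations}
We have $y_\lambda=y+\lambda q+o(\lambda)$ in $W^{2,p}(D)$ and
$\bz_\lambda=\bz+\lambda\bw+o(\lambda)$ in $\mathcal{C}^1([0,2T])$, where
\begin{gather}
-\Delta q+q=g_+^2v+2g_+ur\ \hbox{ in }D,\qquad q=0\ \hbox{ on }\partial D,
\label{eqq}\\
\bw'=R\big(Hg(\bz)\bw+\nabla r(\bz)\big),\qquad \bw(0)=0 .
\label{eqw}
\end{gather}
Moreover, let $\varphi_\lambda=\varphi+\lambda\psi+o(\lambda)$ uniformly in
$D$, with $\varphi\in\mathcal{C}^1(D)$ and $\psi\in\mathcal{C}(D)$. Then,
uniformly on $[0,2T]$,
\begin{equation}\label{chain}
\varphi_\lambda(\bz_\lambda)=\varphi(\bz)
+\lambda\big[\nabla\varphi(\bz)\cdot\bw+\psi(\bz)\big]+o(\lambda).
\end{equation}
\end{proposition}

\noindent
\textbf{Proof.}
The expansion of $y_\lambda$ follows from (B) and the inequality
$|(g+\lambda r)_+^2-g_+^2-2\lambda g_+r|\leq\lambda^2r^2$. By (A), the
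expansion of $\bz_\lambda$ holds uniformly on $[0,2T]$. Inserting it in
$\varphi_\lambda(\bz_\lambda)=\varphi(\bz_\lambda)
+\lambda\psi(\bz_\lambda)+o(\lambda)$ gives (\ref{chain}), since
$\nabla\varphi$ and $\psi$ are uniformly continuous near the orbit. Taking
$\varphi_\lambda=\partial_ig_\lambda$ in (\ref{chain}) gives the expansion
of $\bz_\lambda'$.\quad$\Box$

\begin{proposition}\label{period}
For small $|\lambda|$, the solution $\bz_\lambda$ is periodic and its least
period $T_\lambda$ is a $\mathcal{C}^1$ function of $\lambda$. The
derivative $\theta=\theta(g,r)$ of $T_\lambda$ at $\lambda=0$ satisfies
\begin{equation}\label{theta}
\theta\,\bz'(T)+\bw(T)=0 .
\end{equation}
That is, $\theta=-w_i(T)/z_i'(T)$ whenever $z_i'(T)\neq0$.
\end{proposition}

\noindent
\textbf{Proof.}
Apply Lemma \ref{clock} with $t_0=T$ and put
$\tau_\lambda=\tau(\bx_0,\lambda)$. This is a $\mathcal{C}^1$ function with
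$\tau_0=T$ and $\bz_\lambda(\tau_\lambda)=\bx_0$. So the nonconstant
solution $\bz_\lambda$ is periodic, and $\tau_\lambda=kT_\lambda$ for an
integer $k\geq1$. If $k\geq2$, then $\bz_\lambda$ returns to $\bx_0$ at the
time
$$
\lfloor k/2\rfloor\,T_\lambda\in[\tau_\lambda/3,\tau_\lambda/2]
\subset[T/4,3T/4].
$$
This is impossible for small $|\lambda|$, because on the last interval
$\bz\neq\bx_0$ and $\bz_\lambda\to\bz$ uniformly. Hence
$T_\lambda=\tau_\lambda$. Differentiating $\bz_\lambda(T_\lambda)=\bx_0$
gives (\ref{theta}).\quad$\Box$

\medskip
Assume now that $f,u\in W^{1,p}(D)$, $j\in\mathcal{C}^1(\mathbb{R}^3)$ and
$J(\bx,\cdot)\in\mathcal{C}^1(\mathbb{R})$. Then $y\in\mathcal{C}^2(D)$ by
(B). We write $\nabla_1j$ for the gradient of $j$ in $\bx$, and
$\partial_2j$, $\partial_2J$ for the derivatives in the state variable. To
differentiate under the integral over $E$, we require that, for some
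$\delta>0$,
\begin{equation}\label{dom}
J(\cdot,y(\cdot))\in L^1(E),\qquad
\sup_{|s|\leq\delta}|\partial_2J(\cdot,y(\cdot)+s)|\in L^1(E).
\end{equation}

\begin{theorem}\label{main}
Under these assumptions, the function
$\lambda\mapsto\mathcal{J}(g+\lambda r,u+\lambda v)$ is differentiable at
$\lambda=0$, with derivative
\begin{align}
&\theta\Big[j(\bx_0,y(\bx_0))+\frac{a(\bx_0)^2}{\epsilon}\Big]|\nabla g(\bx_0)|
+\int_E\partial_2J(\bx,y(\bx))\,q(\bx)\,d\bx\nonumber\\
&+\int_0^T\Big[\nabla_1j\cdot\bw+\partial_2j\,(\nabla y\cdot\bw+q)
+\frac{2a}{\epsilon}\,(Hy\,\bw+\nabla q)\cdot\bn\Big]|\bz'|\,dt\nonumber\\
&+\int_0^T\Big[\Big(j+\frac{a^2}{\epsilon}\Big)\frac{\bz'\cdot\bw'}{|\bz'|}
+\frac{2a}{\epsilon}\,(\nabla y-a\bn)\cdot(Hg\,\bw+\nabla r)\Big]dt .
\label{formula}
\end{align}
In the last two lines, functions of $\bx$ are evaluated at $\bz(t)$, and
$j$ and its derivatives at $(\bz(t),y(\bz(t)))$.
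\end{theorem}

\noindent
\textbf{Proof.}
Since $(y_\lambda-y)/\lambda\to q$ uniformly, dominated convergence gives
the term over $E$. Since
$|\bz_\lambda'|=|\nabla g_\lambda(\bz_\lambda)|$, the rest of the cost is
$\int_0^{T_\lambda}F(Z_\lambda)\,dt$, where
\begin{gather*}
F(\bx,s,\eta,\xi)=j(\bx,s)|\xi|+\frac{(\eta\cdot\xi)^2}{\epsilon|\xi|},\\
Z_\lambda=\big(\bz_\lambda,\ y_\lambda(\bz_\lambda),\
\nabla y_\lambda(\bz_\lambda),\ \nabla g_\lambda(\bz_\lambda)\big).
\end{gather*}
The expansion of $y_\lambda$ holds in $\mathcal{C}^1(\overline{D})$, and
$y,g\in\mathcal{C}^2(D)$. So (\ref{chain}) applies to every entry of
$Z_\lambda$ and gives $Z_\lambda=Z+\lambda W+o(\lambda)$ uniformly on
$[0,2T]$, with
$$
W=\big(\bw,\ \nabla y\cdot\bw+q,\ Hy\,\bw+\nabla q,\ Hg\,\bw+\nabla r\big).
$$
The function $F$ is $\mathcal{C}^1$ on the open set $\{\xi\neq0\}$, which
contains the compact curve $Z$. Therefore
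$$
\int_0^{T_\lambda}F(Z_\lambda)\,dt
=\int_0^{T_\lambda}F(Z)\,dt
+\lambda\int_0^{T_\lambda}\nabla F(Z)\cdot W\,dt+o(\lambda).
$$
By Proposition \ref{period}, the derivative of this expression at
$\lambda=0$ is
\begin{equation}\label{leibniz}
\theta F(Z(T))+\int_0^T\nabla F(Z)\cdot W\,dt .
\end{equation}
Finally,
$\nabla F(Z)=\big(|\bz'|\nabla_1j,\ |\bz'|\partial_2j,\
\frac{2a}{\epsilon}|\bz'|\bn,\ X\big)$, where
\begin{equation}\label{X}
X=\Big(j+\frac{a^2}{\epsilon}\Big)\bn+\frac{2a}{\epsilon}(\nabla y-a\bn).
\end{equation}
As $R$ is a rotation, (\ref{ham}) and (\ref{eqw}) give
$\bn\cdot(Hg\,\bw+\nabla r)=\bz'\cdot\bw'/|\bz'|$. With $\bz(T)=\bx_0$,
this turns (\ref{leibniz}) into the remaining terms of
(\ref{formula}).\quad$\Box$

\begin{remark}
Formula (4.8) of \cite{MT} has seven integrals over $[0,T]$. The first,
second and fifth form the second line of (\ref{formula}). The third and
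seventh form the term containing $\bz'\cdot\bw'$. The fourth and sixth add
up to the last term, because $|\bz'|=|\nabla g|$. The only difference is
the factor $1/\epsilon$ in the term containing $\theta$. It is missing in
\cite{MT}, but present in the analogous formula for plates
\cite[Thm.~3.7]{MT2023}.
\end{remark}

\begin{remark}
The hypotheses $\partial D\in\mathcal{C}^{2,1}$, $v\in W^{1,p}(D)$ and
$r\in\mathcal{F}$ of \cite{MT} were not needed. Condition (\ref{dom}) serves
only to pass to the limit under the integral over $E$, a step taken without
comment in \cite[(4.9)]{MT}. Theorem \ref{main} holds whenever that step is
valid.
\end{remark}

\section{A boundary formula and two examples}

The auxiliary quantities $\bw$ and $\theta$ can be eliminated from
(\ref{formula}). The result has the classical Hadamard form \cite{SZ},
\cite{HP}, with normal velocity $-r/|\nabla g|$. We also obtain an
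expression for $\theta$, analogous to the known formulas for the derivative
of the period with respect to the energy \cite{FGG}. Let $\Gamma$ be the
orbit of $\bz$. Reading $j$ as $j(\bx,y(\bx))$, we regard (\ref{X}) as a
$\mathcal{C}^1$ vector field near $\Gamma$.

\begin{corollary}
The derivative (\ref{formula}) equals
$$
\int_E\partial_2J(\bx,y)\,q\,d\bx
+\int_\Gamma\Big[\partial_2j\,q+\frac{2a}{\epsilon}\nabla q\cdot\bn
-\frac{r}{|\nabla g|}\dv X\Big]d\sigma ,
$$
and
$$
\theta=-\int_\Gamma\dv\Big(\frac{r\,\nabla g}{|\nabla g|^2}\Big)
\frac{d\sigma}{|\nabla g|}.
$$
\end{corollary}

\noindent
\textbf{Proof.}
Differentiating $g_\lambda(\bz_\lambda)=0$ gives $\nabla g\cdot\bw=-r$ along
$\bz$. Let $Y$ be a $\mathcal{C}^1$ field near $\Gamma$, with Jacobian matrix
$DY$. We have $\det(\xi,R\eta)=\xi\cdot\eta$ and
$$
\det(DY\bz',\bw)+\det(\bz',DY\bw)=\det(\bz',\bw)\dv Y=r\dv Y .
$$
Together with (\ref{eqw}), these identities give
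$$
\frac{d}{dt}\det(Y(\bz),\bw)
=r\dv Y+\nabla(Y\cdot\nabla g)\cdot\bw+Y\cdot\nabla r .
$$
Integrate over $[0,T]$ and use $\bw(0)=0$ and (\ref{theta}):
$$
\theta\,(Y\cdot\nabla g)(\bx_0)
+\int_0^T\big[\nabla(Y\cdot\nabla g)\cdot\bw+Y\cdot\nabla r\big]dt
=-\int_0^T r\dv Y\,dt .
$$
For $Y=X$ we have $Y\cdot\nabla g=F(\bx,y,\nabla y,\nabla g)$, so the
left-hand side is the part of (\ref{leibniz}) that does not contain $q$.
Since $d\sigma=|\nabla g|\,dt$, the first formula follows. The choice
$Y=\nabla g/|\nabla g|^2$ gives the second.\quad$\Box$

\medskip
\noindent
\textbf{Example 1.}
The factor $1/\epsilon$ in the first term of (\ref{formula}) is necessary.
Let $\partial\Omega_g$ be connected and take $u=v=0$, $r=g$. Neither the
curve nor the state depends on $\lambda$, so the derivative of the cost is
zero. On the other hand, $\bz_\lambda(t)=\bz((1+\lambda)t)$, so
$\theta=-T$. Without the factor, the formula would give
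$T(\epsilon^{-1}-1)\,a(\bx_0)^2|\nabla g(\bx_0)|$, which is not zero in
general.

\medskip
\noindent
\textbf{Example 2.}
Some condition such as (\ref{dom}) is necessary. Take $u=0$, $v=1$, $r=g$.
Then $y_\lambda=y+\kappa q$ with $\kappa=\lambda(1+\lambda)^2$, and $q>0$ in
$D$ by the strong maximum principle. Fix $\bx_*\in E$ and a nonzero smooth
function $\chi\geq0$ supported in $[1,2]$. Put $J(\bx_*,\cdot)=0$ and
$$
J(\bx,s)=\frac{1}{|\bx-\bx_*|^2}\,
\chi\Big(\frac{s-y(\bx)}{|\bx-\bx_*|}\Big),\qquad \bx\neq\bx_* .
$$
This is a nonnegative Carath\'eodory function, smooth in $s$, with
$J(\bx,y(\bx))=0$. The substitution $\bx=\bx_*+\kappa\xi$ shows that
$$
\lim_{\lambda\downarrow0}\int_EJ(\bx,y_\lambda(\bx))\,d\bx
=2\pi\int_1^2\chi(s)\,\frac{ds}{s}>0 .
$$
So the cost is not even continuous at $\lambda=0$.

\end{document}
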